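# Local inequalities for two-edge connected spanning subgraphs of planar graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call an inequality for the two-edge connected spanning subgraph polytope *local of order $r$* if it comes from a contraction of the graph with at most $r$ nodes. Order two gives the cut constraints, which by a theorem of Mahjoub suffice for series-parallel graphs. We show that for every $\varepsilon>0$ there is an $r$ such that, for every planar graph and all nonnegative weights, the local inequalities of order $r$ determine the optimum within a factor $1+\varepsilon$. For fixed $r$ they reduce to finitely many classes and can be separated in polynomial time. It follows that, on planar graphs, a number of Chvátal–Gomory rounds depending only on $\varepsilon$ reduces the integrality gap to $1+\varepsilon$.

*Keywords:* Two-edge connected graphs; Polyhedra; Planar graphs; Local cuts; Chvátal rank

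## 1. Introduction and notation

All graphs in this paper are finite and undirected. Parallel edges are allowed, and loops created by contraction are discarded. Let $G=(V,E)$ be a two-edge connected graph, and write $\delta(S)$ for the set of edges between $S$ and $V-S$. A set $J\subseteq E$ is *feasible* if $|J\cap\delta(S)|\ge2$ whenever $\emptyset\ne S\ne V$. Given weights $w\ge0$, we seek a feasible set of minimum weight, and we denote this weight by $\operatorname{opt}(G,w)$. No edge may be used twice.

The convex hull of the incidence vectors of the feasible sets is denoted by $\operatorname{TECP}(G)$. It lies in the polytope $P(G)$ given by the trivial and cut constraints

$$0\le x(e)\le1\quad(e\in E),\qquad x(\delta(S))\ge2\quad(\emptyset\ne S\ne V).$$

Mahjoub [14] proposed looking for graphs on which a few classes of inequalities, each with a polynomial separation algorithm, describe $\operatorname{TECP}(G)$. He proved that $\operatorname{TECP}(G)=P(G)$ for series-parallel graphs. He also introduced the odd-wheel inequalities, which complete the description for Halin graphs [4]. Fonlupt and Mahjoub [11] later characterized the graphs for which $P(G)$ is integral.

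On planar graphs the problem contains the planar Hamiltonian cycle problem, so no exact description of this kind is to be expected. Our aim is to show that one exists up to any prescribed relative error.

An odd-wheel inequality is obtained by shrinking node sets and reading off an inequality of the smaller graph. We use the same construction, with a bound on the size of that graph. A partition $\Pi$ of $V$ is *connected* if each class induces a connected subgraph. Shrinking its classes gives a graph $G/\Pi$ with edge set $\delta(\Pi)$. An inequality $ax\ge b$ with $a\ge0$ is *local of order $r$* if, for some connected partition $\Pi$ with at most $r$ classes, $a$ vanishes outside $\delta(\Pi)$ and the inequality is valid for $\operatorname{TECP}(G/\Pi)$.

We show that on planar graphs the local inequalities of order $r(\varepsilon)$ have integrality gap at most $1+\varepsilon$. The order depends neither on the graph nor on the nonnegative weights, although the value given by our proof is very large. For comparison, the worst-case gap of $P(G)$ over all graphs lies between $3/2$ [7] and $2$ [12], and $K_4$ already gives $4/3$.

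Cuts from small contractions were developed for the traveling salesman problem by Applegate, Bixby, Chvátal and Cook [2]. Carr [6] studied the separation of the liftings of a fixed inequality. For tree augmentation with bounded costs, Adjiashvili [1] and Fiorini et al. [10] obtained constant factors from inequalities of small subproblems.

Berger and Grigni [5] gave an approximation scheme for the weighted planar problem by dynamic programming; see [16] for higher connectivity with bounded cost ratio. What is new here is therefore the polyhedral statement, and we know of no earlier one of its kind for this problem. From [5] and Klein [13] we borrow the ideas of enlarging a subgraph to a light skeleton and contracting cheap cycles of it. We also use a theorem of Dvořák and Sereni [8]. Lemma 3.1 adapts an idea of Romero, Wrochna and Živný [17], who approximate structures of bounded treedepth by structures of bounded size.

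Section 2 states the main theorem and reduces it to two propositions, which are proved in Sections 3 and 4. Section 5 treats the coefficients, separation and Chvátal rank of local inequalities.

We close this section with some notation. A *bond* is a minimal nonempty cut. A single node counts as two-edge connected. If $G$ is plane, its dual $D$ has the same edge set. The bonds of $G$ are the cycles of $D$, the cuts of $D$ are the edge-disjoint unions of cycles of $G$, and contraction in $G$ corresponds to deletion in $D$. Thus $J$ is feasible if and only if it has two edges on every cycle of $D$.

Let $F$ be feasible. The edges of $E-F$ are its *chords*. They form a spanning forest of $D$ with one tree for each face of $(V,F)$, and we identify each face with its tree. Contracting these trees gives the dual of $(V,F)$, which is loopless. When the trees are rooted, an edge of $F$ *hangs from* a chord $e$ if it has an end in the subtree below $e$.

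A graph has *treedepth* at most $d$ if there is a rooted forest on its nodes, with at most $d$ nodes on each path from a root, such that every edge joins a node to one of its ancestors.

## 2. The polytope TECP(G) of a planar graph

Let $P_r(G)$ be the set of vectors satisfying the trivial constraints and all local inequalities of order $r$. Then

$$P(G)=P_2(G)\supseteq P_3(G)\supseteq\cdots\supseteq\operatorname{TECP}(G).$$

Call a vector $x\ge0$ *$r$-local* if it satisfies all local inequalities of order $r$. By separation, this has the following meaning. For every connected partition $\Pi$ with at most $r$ classes, there is a random feasible set of $G/\Pi$ containing each edge $e$ with probability at most $x(e)$.

No fixed order is exact on planar graphs. Take a wheel with an odd number $n\ge\max(r,3)$ of spokes, and let $x$ be $1$ on the spokes and $\frac12$ on the rim. A connected partition $\Pi$ with at most $r$ classes merges some rim node $v$ with a neighbour. Split the rim into two sets that alternate at every rim node except $v$. Either set, together with the spokes, is feasible in $G/\Pi$. Hence $x\in P_r(G)$. But $x$ gives the rim the value $n/2$, whereas every feasible set has at least $(n+1)/2$ rim edges.

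**Theorem 2.1.** *For every $\varepsilon>0$ there is an integer $r$ such that, for every two-edge connected planar graph $G$ and every $w\ge0$,*

$$\operatorname{opt}(G,w)\le(1+\varepsilon)\min\{wx: x\in P_r(G)\}.$$

*Equivalently, if $x\in P_r(G)$, then the vector with entries $\min\{1,(1+\varepsilon)x(e)\}$ belongs to $\operatorname{TECP}(G)$.*

The two forms are equivalent by separation, since supersets of feasible sets are feasible.

The proof passes through subgraphs that are almost feasible. Let $F_0$ be feasible. A random set $J\subseteq E$ is *$(\sigma,F_0)$-feasible* if $(V,J)$ is always connected, its bridges always belong to $F_0$, and each edge is a bridge with probability at most $\sigma$. In the next two propositions $G$ is planar, $F_0$ is feasible and $w>0$.

**Proposition 2.2.** *For every $\sigma>0$ there is an $r$, depending only on $\sigma$, such that for every $r$-local $x$ there is a $(\sigma,F_0)$-feasible $J$ with*

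$$\mathbb E\,w(J)\le(1+\sigma)\,wx+\sigma\,w(F_0).$$

**Proposition 2.3.** *For every $\varepsilon>0$ there is a $\sigma>0$, depending only on $\varepsilon$, such that every $(\sigma,F_0)$-feasible $J$ satisfies*

$$\operatorname{opt}(G,w)\le(1+\varepsilon)\,\mathbb E\,w(J)+\varepsilon\,w(F_0).$$

Proposition 2.3 cannot be proved just by adding edges to $J$. Every outcome of $J$ may have a bridge, and covering it may cost a constant fraction of the optimum.

**Proof of Theorem 2.1.** Let $0<\alpha<\frac13$. Take $\sigma\le\alpha$ from Proposition 2.3 applied with $\alpha$, and then $r$ from Proposition 2.2. By continuity we may assume $w>0$. Let $F_0$ be optimal and $x\in P_r(G)$. The two propositions give

$$w(F_0)\le(1+\alpha)^2\,wx+(2\alpha+\alpha^2)\,w(F_0).$$

Hence $(1-3\alpha)\,w(F_0)\le(1+3\alpha)\,wx$, and it suffices to take $\alpha$ small. $\square$

Both propositions use the following two tools.

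**Theorem 2.4** (Dvořák and Sereni [8, Lemma 5 and Corollary 32]). *For every $\theta>0$ there is a $d$ such that every planar graph with nonnegative node weights has a node set $Z$, of at most $\theta$ times the total weight, whose deletion leaves treedepth at most $d$.*

We apply this to edge weights. Give each node the weight of its incident edges and use $\theta/2$. The edges meeting $Z$ then carry at most a fraction $\theta$ of the total weight.

**Remark 2.5.** Consider a rooted forest with edge lengths $z\ge0$, and let $\lambda>0$. Each edge occupies a half-open interval of distances from its root. Let $L(s)$ be the set of edges whose interval contains a number congruent to $s$ modulo $\lambda$. A descending path that avoids $L(s)$ has length less than $\lambda$. If $s$ is uniform modulo $\lambda$, then $\Pr[e\in L(s)]\le z(e)/\lambda$.

## 3. From local inequalities to rare bridges

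### 3.1. An additive approximation

We work in the dual. Let $K$ be a loopless graph, identified with its edge set, and let $B$ be a set of nodes. A *context* is a graph $M$, with some edges marked, that has no edge in common with $K$ and meets $K$ only in $B$. Let $c(K,w,M)$ be the least weight of a set $J\subseteq K$ such that every cycle of $K\cup M$ has two edges that are marked or in $J$. If there is no such set, the value is $\infty$.

**Lemma 3.1.** *For all integers $k\ge1$, $b\ge0$ and every $\gamma>0$ there is an $N$ with the following property. Suppose that $K$ has at most two edges between any two nodes, $|B|\le b$, no edge has both ends in $B$, and $K-B$ is connected with treedepth at most $k$. Let $w>0$ and $x\ge0$. Then there is a subgraph $\tilde K\subseteq K$ with at most $N$ edges, and weights $\tilde w\ge0$ on it, such that $\tilde wx\le wx$ and*

$$c(K,w,M)\le c(\tilde K,\tilde w,M)+\gamma\,w(K)\quad\text{for every context }M.$$

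**Proof.** We use induction on $k$. Choose $v\notin B$ so that $K-B'$ has treedepth at most $k-1$, where $B'=B\cup\{v\}$. Let $K_0$ consist of the at most $2b$ edges inside $B'$. If $k=1$, then $K=K_0$ and we are done. Otherwise let $K_1,\dots,K_m$ be the sets of edges meeting the respective components of $K-B'$. We call them *pieces*.

Let $\pi$ be a partition of $B'$. A subset of $K_i$ is *neutral for $\pi$* if it contains

- two edges of every cycle of $K_i$;
- one edge of every path of $K_i$ between two nodes of $B'$;
- two edges of every such path whose ends are in the same class of $\pi$.

The whole of $K_i$ is neutral. So the least weight $g_i(\pi)$ of a neutral set is at most $w(K_i)$.

Put $\theta=\gamma w(K)/(4b+4)$, and call $K_i$ *small* if $w(K_i)\le\theta$. Consider multipliers $\mu_i$ for the small pieces, subject to $0\le\mu_iw(K_i)\le\theta$ and

$$\sum(\mu_i-1)\,w(K_i)=0,\qquad \sum(\mu_i-1)\sum_{e\in K_i}w(e)x(e)=0,\qquad \sum(\mu_i-1)\,g_i(\pi)=0\ \text{ for all }\pi.$$

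This polytope contains the all-ones vector. Take a vertex $\mu$. The number of coordinates strictly between their bounds is at most the number of equations, and at most $w(K)/\theta$ coordinates are at their upper bound. Put $\mu_i=1$ for $K_0$ and for the at most $w(K)/\theta$ pieces that are not small.

Let $K'$ be the union of the $K_i$ with $\mu_i>0$, with weights $w'=\mu_iw$ on $K_i$. The number of its pieces is bounded in terms of $b$ and $\gamma$. Also $w'(K')=w(K)$ and $w'x=wx$.

*Claim.* $c(K,w,M)\le c(K',w',M)+2b\theta$.

*Proof of Claim.* Let $J'$ attain $c(K',w',M)$. Call an edge *closed* if it is chosen or marked, and *open* otherwise. The open edges of $K'\cup M$ form a forest, whose components induce a partition $\pi$ of $B'$. A piece of $K'$ is *active* if it contains an open path between two nodes of $B'$. Such paths are edge-disjoint and lie in a forest, so at most $b$ pieces are active. On every other piece of $K'$, the set $J'$ is neutral for $\pi$.

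Define $J$ by taking a cheapest neutral set on each small piece that is inactive or absent from $K'$, and keeping $J'$ elsewhere. Suppose a cycle of $K\cup M$ now has at most one closed edge. It must enter a piece of the former kind, and it cannot lie inside one. Each passage through such a piece contains a closed edge, so there is exactly one passage. The rest of the cycle is an open path of $K'\cup M$. The ends of the passage are therefore in the same class of $\pi$, and the passage has two closed edges, a contradiction.

The active small pieces contribute at most $b\theta$ to $w(J)$. The other small pieces contribute at most $\sum g_i(\pi)=\sum\mu_ig_i(\pi)$, both sums being over all small pieces. In the last sum the active pieces contribute at most $b\theta$, and each remaining term is at most $w'(J'\cap K_i)$. This proves the claim.

Now apply the induction hypothesis, with $B'$ and $\gamma/2$, to the pieces of $K'$ one after another. This is legitimate because, once the edges outside a piece have been chosen, they form together with $M$ a context for that piece. The total error is at most $2b\theta+\gamma w(K)/2\le\gamma w(K)$. $\square$

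**Lemma 3.2.** *For every $\gamma>0$ there is an $r$ such that, if $G$ is planar and $x$ is $r$-local, then some random feasible set contains each edge $e$ with probability at most $x(e)+\gamma$.*

**Proof.** By separation and continuity, it suffices to prove $\operatorname{opt}(G,w)\le wx+\gamma w(E)$ for all $w>0$.

Use Theorem 2.4 to delete nodes of $D$ so that the treedepth becomes at most $d=d(\gamma)$ and the deleted edges weigh at most $\gamma w(E)/2$. Then delete all but two edges from each parallel class of size at least three. Edges of this second kind lie in bonds of size two, so they have $x(e)\ge1$.

Put all deleted edges into the solution. A cycle through a deleted node contains two of them. The two retained edges of a parallel class will necessarily be chosen, and either can replace a deleted edge of the class in a longer cycle. So it remains to choose two edges on every cycle of each remaining component $K$.

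Apply Lemma 3.1 to $K$ with $B=\emptyset$ and $\gamma/2$, and let $r=N+2$. Contracting $E-\tilde K$ in $G$ leaves at most $r$ nodes, and the bonds of this contraction are the cycles of $\tilde K$. As $x$ is $r$-local, $c(\tilde K,\tilde w,\emptyset)\le\tilde wx$. Hence

$$c(K,w,\emptyset)\le\sum_{e\in K}w(e)x(e)+\gamma w(K)/2 .$$

Summing over the components finishes the proof. $\square$

### 3.2. Proof of Proposition 2.2

The error $\gamma w(E)$ may be much larger than the optimum, so we first move $x$ onto a subgraph of moderate weight.

Assume $\sigma<1$ and put $\lambda=\sigma/5$. Take $r$ from Lemma 3.2 with $\gamma=\lambda^3$. Root the faces of $F_0$. A chord is *small* if $x(e)<\lambda^2$, and *large* otherwise. Let $z=x$ on small chords and $z=0$ elsewhere. By Remark 2.5 we can choose $s$ so that $L_0=L(s)$ and $L_1=L(s+\lambda/2)$ satisfy

$$w(L_0)+w(L_1)\le 2\,wz/\lambda.$$

These are sets of small chords, and they are disjoint because $\lambda^2<\lambda/2$.

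Let $G'$ be the planar graph on $V$ formed by $F_0$, the large chords, $L_0\cup L_1$, and a new parallel copy $f'$ of each $f\in F_0$, with $w(f')=w(f)$. Define

$$x'(f)=x(f)+2\lambda,\qquad x'(f')=2\lambda,\qquad x'(e)=\begin{cases}x(e)&e\text{ large},\\ (\lambda+\lambda^2)/2&e\in L_0\cup L_1.\end{cases}$$

*Claim.* $x'$ is $r$-local in $G'$.

*Proof of Claim.* Let $\Pi$ be a connected partition of $G'$ with at most $r$ classes. It is also connected in $G$. Let $I$ be a random feasible set of $G/\Pi$ with $\Pr[e\in I]\le x(e)$. Colour each small chord of $I$ by the parity of the number of small chords of $I$ above it. Then, with probability $\frac12$, exchange the two colours.

Form $I'$ as follows. Keep the large chords of $I$ and the edges of $I\cap F_0$. From each small chord $e\in I$ of colour $c$, follow every descending path that starts with $e$ until it meets an edge of $L_c\cup F_0$, which may be $e$ itself. If that edge is in $L_c$, put it in $I'$. If it is $f\in F_0$, put both $f$ and $f'$ in $I'$.

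An edge of $L_c$ can be reached only from a path of length at most $\lambda+\lambda^2$, and only in colour $c$. An edge of $F_0$ can be reached only from four paths of length less than $\lambda$, one for each end and colour. Hence each edge $e$ of $G'$ lies in $I'$ with probability at most $x'(e)$.

Let $C$ be a bond of $G/\Pi$. It is a cycle of $D$ with $|C\cap I|\ge2$. From each small chord of $C\cap I$ we can descend along $C$. If one such descent ends at some $f\in F_0$, then $f$ and $f'$ both cross the cut.

Otherwise each small chord of $C\cap I$ yields an edge of $C\cap I'$ in $L_0\cup L_1$, and every other edge of $C\cap I$ yields itself. If two small chords yield the same edge, they have the same colour and lie on one descending subpath of $C$. A small chord of the other colour then lies between them and yields a different edge. So $|C\cap I'|\ge2$. Thus the edges of $I'$ joining different classes are feasible in $G'/\Pi$, and the claim follows.

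Lemma 3.2 now gives a random feasible set of $G'$. Replace each copy $f'$ in it by $f$, and call the result $J$. Then $(V,J)$ is connected. Its only possible bridges are edges $f\in F_0$ whose copy was used, an event of probability at most $2\lambda+\lambda^3\le\sigma$. Finally,

$$wx'\le(1+\lambda)\,wx+4\lambda\,w(F_0),\qquad w(E(G'))\le2w(F_0)+wx/\lambda^2 .$$

Therefore $\mathbb E\,w(J)\le wx'+\lambda^3w(E(G'))\le(1+2\lambda)\,wx+5\lambda\,w(F_0)$. $\square$

## 4. Removing the bridges

### 4.1. Blocks whose dual has bounded treedepth

Given a feasible set $F$, call $J$ *tame* if it contains a spanning tree with at most one chord in each face of $F$.

**Lemma 4.1.** *For all $d$ and $0<\theta<1$ there is a $\sigma>0$ with the following property. Let $G$ be plane and $w\ge0$. Let $F$ be a feasible set such that $(V,F)$ has no cut node and its dual $H$ has treedepth at most $d$. If $J$ is $(\sigma,F)$-feasible and always tame, then*

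$$\operatorname{opt}(G,w)\le\mathbb E\,w(J)+\theta\,w(F).$$

**Proof.** For $U\subseteq V$, let $\tau(U)$ be the least weight of a two-edge connected subgraph of $G$ containing the nodes of $U$. This function is monotone. For $f=uv\in\delta(S)$ put

$$\Delta(S,f)=\tau(S\cup\{u,v\})-\tau(S)\ge0 .$$

A *defect* of an edge set $I$ is a pair $(S,f)$ with $I\cap\delta(S)=\{f\}$.

*Claim 1.* If $(V,I)$ is connected, then $\operatorname{opt}(G,w)\le w(I)+\sum\Delta(S,f)$, the sum being over the defects of $I$.

*Proof of Claim 1.* We use induction on the number of defects. If there are none, $I$ is feasible. Otherwise take a defect $(S,uv)$ with $S$ minimal. The edges of $I$ inside $S$ form a two-edge connected graph on $S$, so they weigh at least $\tau(S)$. Replace them by a subgraph attaining $\tau(S\cup\{u,v\})$. The new set is connected, and the weight grows by at most $\Delta(S,uv)$. A cut containing only one edge of the new set cannot split the inserted subgraph. So every defect of the new set is a defect of $I$ other than $(S,uv)$. This proves the claim.

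Fix a rooted tree on the nodes of $H$ that witnesses its treedepth. Extend this tree by attaching each edge of $F$, as a leaf, to its lower end. Ancestors and descendants refer to the extended tree and include the element itself. Let $F(u)$ be the set of edges of $F$ that descend from $u$. Each edge lies in at most $d+1$ of these sets.

*Claim 2.* There are a number $q=q(d,\theta)$, fixed sets $\Gamma(X)\subseteq F$ of size at most $q$ for the faces $X$, and a random set $J^+\supseteq J$ with $\mathbb E\,w(J^+)\le\mathbb E\,w(J)+\theta w(F)/2$, such that every defect $(S,f)$ of $J^+$ satisfies

$$f\in F\cap\delta(S)\subseteq\Gamma(X)\cup\{f\},\quad\text{where }X\text{ is the parent of }f.\tag{4.1}$$

*Proof of Claim 2.* Let $T\subseteq J$ be a spanning tree with at most one chord in each face. Then $T^*=E-T$ is a spanning tree of $D$, and each face is divided into at most two subtrees of $T^*$.

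Call an element $u$ *busy* if $T^*$ contains a nontrivial path with the following properties: its ends lie in faces that are proper ancestors of $u$, its edges from $F$ belong to $F(u)$, and its chords lie in faces descending from $u$.

The paths of different children of a face $X$ are edge-disjoint. They join the at most $2d$ subtrees into which the ancestors of $X$ are divided, and they use no edge of these subtrees. Since $T^*$ is a tree, fewer than $2d$ children of $X$ are busy.

Put $\eta=\theta/(2d+2)$, and call $u$ *popular* if it is busy with probability at least $\eta$. Each face has at most $2d/\eta$ popular children. Obtain $J^+$ by adding $F(u)$ to $J$ for every busy $u$ that is not popular. The expected cost is at most $\eta(d+1)w(F)=\theta w(F)/2$.

Let $\Gamma(X)$ be the set of edges $h\in F$ such that every ancestor of $h$ is popular or is an ancestor of $X$. Then $|\Gamma(X)|\le q=d(2d/\eta)^d$.

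Let $(S,f)$ be a defect of $J^+$. Then $f$ is a bridge of $J$, so $f\in F$. Let $X$ be its parent. The set $\delta(S)$ is a cycle of $D$, and $\delta(S)-f$ is a path of $T^*$. Take $h\in F$ on this path, and an ancestor $u$ of $h$ that is not an ancestor of $X$. Neither end of $f$ descends from $u$. So we can follow the path from $h$ in both directions until it first reaches faces that do not descend from $u$. These faces are proper ancestors of $u$, and hence $u$ is busy. Since $h\in F(u)-J^+$, the element $u$ is popular. Thus $h\in\Gamma(X)$, which proves the claim.

*Claim 3.* The sum of $\Delta(S,f)$ over all pairs satisfying (4.1) is at most $C\,w(F)$, where $C=2^{q+1}d^2(d+q)$.

*Proof of Claim 3.* Fix a face $X$, a proper ancestor $A$ adjacent to it in $H$, a set $\Gamma\subseteq\Gamma(X)$, and an orientation of the cycle of $(V,F)$ bounding $X$. This cycle is contained in $F(X)$. Let $f_1,\dots,f_m$ be the edges shared by $X$ and $A$, in cyclic order, with indices taken modulo $m$.

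These edges form a full parallel class of $H$. Deleting them from $(V,F)$ therefore leaves two-edge connected components $Q_1,\dots,Q_m$, where $Q_i$ contains the head of $f_i$ and the tail of $f_{i+1}$.

Call $i$ *exceptional* if $f_{i+1}\in\Gamma$, or $Q_i$ has an edge of $\Gamma$, or $Q_i$ has an edge on the boundary of a proper ancestor of $X$ other than $A$. The boundary of any face other than $X$ and $A$ lies in a single component. So at most $d+q$ indices are exceptional.

If $i$ is not exceptional, then all edges of $Q_i$ belong to $F(X)$. Indeed, an edge of $Q_i$ borders some face $A'\ne X,A$. As $H$ has no cut node, $H-A$ contains a path from $A'$ to $X$. All edges of this path lie in $Q_i$, so the path avoids the proper ancestors of $X$. Hence $A'$ descends from $X$.

For $f_i\notin\Gamma$, let $S_i$ be the node set that contains the tail of $f_i$ and satisfies $F\cap\delta(S_i)=\Gamma\cup\{f_i\}$, if there is one. It is unique because $(V,F)$ is connected. If $S_i$ exists and $i$ is not exceptional, then $Q_i$ is disjoint from $S_i$ and

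$$S_{i+1}=S_i\cup V(Q_i).$$

The sets cannot grow forever. So the indices for which $S_i$ exists fall into at most $d+q$ runs $i,i+1,\dots,j$ in which exactly the last index is exceptional. Within a run, $S_{k+1}$ contains $S_k$ and both ends of $f_k$. Writing $v$ for the head of $f_j$, we get

$$\sum_{k=i}^{j}\Delta(S_k,f_k)\le\tau(S_j\cup\{v\})-\tau(S_i)\le w(F(X)).$$

For the last inequality, add the boundary of $X$ and $Q_i,\dots,Q_{j-1}$ to a subgraph attaining $\tau(S_i)$.

Every pair satisfying (4.1) arises in this way. For each $X$ there are at most $2d\,2^q$ choices of $A$, $\Gamma$ and the orientation, and $\sum_Xw(F(X))\le d\,w(F)$. This proves the claim.

A given pair is a defect of $J^+$ with probability at most $\sigma$. Applying Claim 1 to $J^+$ and taking expectations gives

$$\operatorname{opt}(G,w)\le\mathbb E\,w(J)+(\theta/2+\sigma C)\,w(F).$$

Take $\sigma=\theta/(2C)$. $\square$

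### 4.2. Proof of Proposition 2.3

Assume $\varepsilon<1$, and put

$$\alpha=\varepsilon/7,\quad R=\exp(1/\alpha),\quad \theta=\frac{\alpha^2}{(1+2R)^2},\quad y(e)=\Pr[e\in J],\quad W=wy+w(F_0).$$

Apply Remark 2.5 to the faces of $F_0$, with lengths $y$ and $\lambda=\alpha$, and add a suitable set $L(s)$ to $F_0$. We get $F_1\supseteq F_0$ with $w(F_1)\le W/\alpha$ such that

$$\text{every path of }D-F_1\text{ has }y\text{-length at most }2\alpha.\tag{4.2}$$

For $t\in[0,1)$, define the *band* of an edge $e$ as $\lfloor\alpha\ln w(e)+t\rfloor$. Two weights in the same band differ by a factor of at most $R$. Let $\ell(e)$ be the lower endpoint of the interval of weights forming the band of $e$. For uniform $t$, the mean of $\ell(e)/w(e)$ is $\int_0^1\exp(-u/\alpha)\,du\le\alpha$. Fix $t$ so that

$$\sum_e y(e)\ell(e)\le\alpha W.\tag{4.3}$$

*Claim 1.* There is a set $F\supseteq F_1$ with $\theta w(F)\le\alpha W$ whose faces can be rooted so that the following holds. Each face $A$ has at most one special edge $g(A)\in F$, and any other edge hanging from a chord $e$ of $A$ has a lower band than $e$.

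*Proof of Claim 1.* Root the faces of $F_1$. Whenever a chord is added to the current set, its lower end becomes a root.

Scan the chords from the leaves upwards. Add a chord $e$ if at least two edges currently hanging from it have band at least that of $e$. Let $F_2$ be the result. An added chord is used in this way at most once, and an edge of $F_1$ at most twice. Let $N_j$ and $n_j$ count the added chords and the edges of $F_1$, respectively, of band at least $j$. Then $2N_j\le N_j+2n_j$, so $N_j\le2n_j$ for all $j$. The added chords can thus be charged to edges of $F_1$ of no lower band, at most two to each. Hence $w(F_2)\le(1+2R)\,w(F_1)$.

From each chord $e$ of $F_2$ there hangs at most one edge of band at least that of $e$. Call it the *partner* of $e$. In each face, and for each partner $g$ occurring there, add the highest chord $g^+$ with partner $g$. Let $F$ be the result. Then $w(F)\le(1+2R)\,w(F_2)$, which gives the weight bound.

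No chord $h^+$ with $h\ne g$ lies on the path from $g^+$ down to $g$. Otherwise $g$ and $h$ would both hang, with respect to $F_2$, from both $g^+$ and $h^+$, and each would have a lower band than the other. So the remaining chords with partner $g$ lie in the new face immediately below $g^+$. We declare $g$ special for that face.

Finally, suppose a new edge $h^+$ hangs from a remaining chord $e$. Then $h$ hung from $e$ and was not its partner. So $h$, and hence $h^+$, has a lower band than $e$. This proves the claim.

From now on chords and faces refer to $F$.

*Claim 2.* There is a tame random set $J_1$ with $J\subseteq J_1\subseteq J\cup F$ and $\mathbb E\,w(J_1)\le wy+\alpha W$.

*Proof of Claim 2.* Start with $T=J$. Suppose $T$ has two chords in a face $A$. If $g(A)$ is undefined or does not hang from one of them, call that chord $e$. Otherwise one of them, $e$, lies above the other, $e'$.

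Consider the cut of $D$ around the subtree below $e$, leaving out the subtree below $e'$ in the second case. It consists of $e$, possibly $e'$, and edges of $F$ of weight less than $\ell(e)$. It contains a cycle of $G$ through $e$. Delete $e$ from $T$. If this disconnects $T$, reconnect it with one edge of $F$ from that cycle.

Repeat until each face has at most one chord of $T$, and put $J_1=J\cup T$. The weight bound follows from (4.3), which proves the claim.

Let $H$ be the dual of $(V,F)$. By Theorem 2.4 there is a set $Z$ of faces such that $H-Z$ has treedepth at most $d=d(\theta)$ and the set $E_Z$ of their boundary edges has $w(E_Z)\le\theta w(F)\le\alpha W$. The components of $E_Z$ are two-edge connected, so any feasible set of $G/E_Z$ together with $E_Z$ is feasible in $G$.

By duality, the blocks of $(V,F)/E_Z$ are, as edge sets, the blocks of $H-Z$ other than its bridges. A chord *uses* such a block $Y$ if its ends remain distinct when $F-Y$ is contracted in $G$. Thus a chord uses exactly the blocks traversed by a path of $(V,F)/E_Z$ between its ends. We discard chords that use no block.

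*Claim 3.* Each chord can be assigned to one of the blocks it uses so that, for every block $Y$, the chords that use $Y$ but are assigned elsewhere have total $y$-value at most $2\alpha$.

*Proof of Claim 3.* Root each component of the block forest of $H-Z$ at a block. Fix a node $A$ of $H-Z$, and let $Y_0$ be the block at $A$ nearest to the root. Edges of two different blocks do not alternate in the cyclic order at $A$, since otherwise two cycles would cross at $A$ and meet nowhere else.

List the edges of $H-Z$ at $A$ in cyclic order, starting with an edge of $Y_0$. Among the other blocks, take one whose first and last edges are closest in the list. Its edges are consecutive, because blocks do not alternate. Place this block last, remove its edges from the list, and repeat. This orders the blocks at $A$, with $Y_0$ first.

If a chord $e$ of $A$ uses $Y$, then $e$ lies on a cycle of $D$ whose edges from $F$ all belong to $Y$. So edges of $Y$ are attached to both components of the tree $A-e$. Assign $e$ to the first block it uses.

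Suppose $e$ uses both $Y$ and an earlier block. The two components of $A-e$ divide the cyclic order into two arcs. If the first and last edges of $Y$ were in the same arc, that arc would contain either all edges of $Y$ at $A$ or all edges of the earlier blocks at $A$. Both are impossible. So $e$ lies on the path of the tree $A$ between the ends of these two edges of $Y$, and this path has $y$-length at most $2\alpha$ by (4.2). Each block fails to be first at no more than one node, so the claim follows.

For a block $Y$, let $G_Y$ be obtained from $G/(F-Y)$ by keeping only $Y$ and the chords assigned to $Y$. It is a plane graph in which $Y$ is feasible and has no cut node. The dual of $Y$ is the corresponding block of $H-Z$, and each chord stays in its face. The set $F_0\cap Y$ is also feasible in $G_Y$. Put $w_Y=w$ on $Y$, and for an assigned chord put

$$w_Y(e)=w(e)+\sum\{\,w(F_0\cap Y'): Y'\ne Y,\ e\text{ uses }Y'\,\}.$$

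We then have

$$\operatorname{opt}(G,w)\le w(E_Z)+\sum_Y\operatorname{opt}(G_Y,w_Y).\tag{4.4}$$

To see this, take optimal sets for all the $G_Y$. Add $F_0\cap Y'$ whenever a chosen chord uses $Y'$ without being assigned to it. The weights $w_Y$ pay for these additions. Each added set is two-edge connected and spans its block, so we may contract it in $G/E_Z$. Every chosen chord then has its ends on its own block, as in $G_Y$. Hence the nodes of each block are pairwise two-edge connected, and by transitivity so are all nodes.

Define a random set $J_Y$ in $G_Y$ as follows. If $J$ contains a chord that uses $Y$ but is assigned elsewhere, let $J_Y=F_0\cap Y$. Otherwise let $J_Y=J_1\cap E(G_Y)$, which is then the image of $J_1$ under the contraction. The set $J_Y$ is always tame, and each of its bridges is a bridge of $J$. So it is $(\sigma,Y)$-feasible.

By Claim 3, the first case costs at most $2\alpha w(F_0)$ in expectation, summed over all blocks. The same bound holds for the extra terms in the weights $w_Y$. Hence

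$$\sum_Y\mathbb E\,w_Y(J_Y)\le\mathbb E\,w(J_1)+4\alpha\,w(F_0)\le wy+5\alpha W .$$

Take $\sigma$ from Lemma 4.1 for $d$ and $\theta$. It depends only on $\varepsilon$. Applying the lemma to each $G_Y$ and using (4.4), we obtain

$$\operatorname{opt}(G,w)\le\alpha W+wy+5\alpha W+\theta w(F)\le wy+\varepsilon W.\qquad\square$$

## 5. Coefficients, separation and rank

It remains to show that the local inequalities of a fixed order form a few tractable classes. Planarity is not needed for this.

**Theorem 5.1.** *For every $r\ge2$ there is an integer $\beta$ such that the following hold for every two-edge connected graph $G$.*

(i) *$P_r(G)$ is described by the trivial constraints and those local inequalities of order $r$ in which the coefficients and the right-hand side lie in $\{0,\dots,\beta\}$, and the edges between any two classes have equal coefficients, except for at most one smaller coefficient.*

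(ii) *For fixed $r$, the separation problem for $P_r(G)$ can be solved in polynomial time.*

(iii) *The inequalities in (i) have Chvátal rank at most $\beta-1$ with respect to $P(G)$.*

**Proof.** (i) Let $ax\ge b$ be local for $\Pi$, with $b\ge0$. In each parallel class of $G/\Pi$, select a *first* edge of smallest coefficient and, if possible, a *second* edge of next smallest coefficient. The selected edges form a graph $G_0$. Every feasible set of $G/\Pi$ can be replaced by one of $G_0$ of no greater $a$-weight. So the inequality stays valid, and becomes no weaker, if each unselected edge receives the coefficient of the second edge of its class.

Consider the pairs $(a,b)\ge0$ that are valid for $\operatorname{TECP}(G_0)$ and give no first edge a larger coefficient than its second edge. Each extends by the same rule to a valid inequality for $\operatorname{TECP}(G/\Pi)$. These pairs form a rational polyhedral cone, and only finitely many such cones occur for a given $r$. Fix integral generators for each cone, and let $\beta$ bound their entries. The extensions of the generators, together with $x\ge0$, imply the given inequality.

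(ii) First test whether $x\in P(G)$. Suppose it does, and suppose $x$ violates a local inequality. Choose the partition $\Pi$ with as few classes as possible. By the proof of (i), we may take the violated inequality to be an extended generator for $\Pi$.

If two edges between the same two classes had coefficient zero, then all edges between these classes would. The inequality would remain valid after merging the two classes, contrary to the choice of $\Pi$. So fewer than $r^2$ edges of $\delta(\Pi)$ have coefficient zero, and $x(\delta(\Pi))<\beta+r^2$.

Every cut has $x$-value at least $2$. Hence each class of $\Pi$ is a shore of a cut whose value is within a fixed factor of the minimum. All such cuts can be listed in polynomial time [15]. We try all connected partitions into at most $r$ of their shores, all choices of first and second edges, and all generators.

(iii) We show that every valid inequality $ax\ge b$, with $a\ge0$ and $b\ge1$ integral, has rank at most $b-1$. For $b=2$, compare Balas and Ng [3].

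Let $b=1$. The edges with $a(e)=0$ do not form a feasible set, so some cut contains at most one of them. Its cut constraint and the trivial constraints imply $ax\ge1$.

Let $b\ge2$, and put $s=a(E)\ge2$. For each $e$ with $a(e)>0$, the inequality $ax-x(e)\ge b-1$ is valid and has rank at most $b-2$ by induction. Summing these with multipliers $a(e)$ gives $(s-1)\,ax\ge s(b-1)$. Dividing by $s-1$ and rounding up yields $ax\ge b$. $\square$

Theorems 2.1 and 5.1 have the following consequence.

**Corollary 5.2.** *For every $\varepsilon>0$ there is an integer $t$ such that, for every two-edge connected planar graph $G$ and every $w\ge0$, the minimum of $wx$ over the $t$-th Chvátal closure of $P(G)$ is at least $\operatorname{opt}(G,w)/(1+\varepsilon)$.*

Some restriction on the graph is needed in Theorem 2.1. The general problem is MAX SNP-hard [9], so by Theorem 5.1(ii) the conclusion cannot hold for all graphs unless $\mathrm P=\mathrm{NP}$. We do not know whether it holds for every class of graphs that excludes a fixed minor.
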